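# THE LENGTH OF PROXIMAL POINT TRAJECTORIES AND THE MODULUS OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether the proximal point method defined by the duality mapping $J$ always travels a finite distance on solvable convex problems in a finite dimensional, smooth and strictly convex normed space $B$. We prove that this requires the modulus of convexity of $B$ to be of power type 2, and that the condition is also sufficient when $B$ is two-dimensional or a subspace of $L^p$, $1<p<\infty$. In the same two classes of spaces, the dual iterates $Jx^k$ always have finite length if and only if the modulus of convexity of $B^*$ is of power type 2. In every dimension $n\ge 3$, however, we construct a norm of power type 2 and a Lipschitz convex functional for which the method, with a constant parameter, converges along a path of infinite length.

## 1. INTRODUCTION

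The proximal point method was introduced in convex minimization by Martinet [13] and developed by Rockafellar [14]. In a Hilbert space its iterates converge weakly, but not always strongly (see [10]). In a finite dimensional Euclidean space they do more than converge: the sum of the lengths of all the steps is finite, whatever the functional and the parameters (see [7]). We study what remains of this property when the norm is not Euclidean.

Let $B$ be a uniformly convex and uniformly smooth real Banach space, $\Omega\subset B$ a closed convex set and $f:B\to\mathbb R$ a continuous convex functional. Suppose that the problem

$$\min_{x\in\Omega}f(x)\tag{1.1}$$

has a solution $x^*$. Let $J:B\to B^*$ be the normalized duality mapping and

$$W(x,z)=\|x\|^2-2\langle Jx,z\rangle+\|z\|^2$$

the Lyapunov functional of Alber [1]. Alber, Burachik and Iusem [2] analyzed the method

$$x^0\in\Omega,\qquad x^{k+1}=\operatorname{argmin}_{x\in\Omega}\Big\{f(x)+\frac{\lambda_k}{2}W(x^k,x)\Big\},\qquad \lambda_k>0.\tag{1.2}$$

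For $\Omega=B$ it reads

$$\lambda_k(Jx^k-Jx^{k+1})\in\partial f(x^{k+1}).\tag{1.3}$$

A sequence generated by (1.2) for a solvable problem will be called a *trajectory*, and $\{Jx^k\}$ its *dual trajectory*.

Let $\delta_B$ denote the modulus of convexity of $B$. We say that it is of *power type* $r$ if $\delta_B(\varepsilon)\ge c\varepsilon^r$ on $[0,2]$ for some $c>0$. In [2], $\delta_B$ is used to prove that the steps tend to zero, and the rate of convergence of $f(x^k)$ is estimated through $\delta_{B^*}$. The order $1/k$ is obtained there when $\delta_{B^*}$ is of power type 2. However, the argument of Chen and Teboulle [6] gives

$$f(x^k)-f(x^*)\le \frac{W(x^0,x^*)}{2\sum_{i<k}\lambda_i^{-1}}$$

in every such space. One may therefore ask whether some property of the method really depends on these moduli.

In this paper we show that the finiteness of the lengths

$$\sum_k\|x^{k+1}-x^k\|\qquad\text{and}\qquad\sum_k\|Jx^{k+1}-Jx^k\|$$

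is such a property. For $\Omega=B$ and constant $\lambda_k$, the second sum is finite exactly when the subgradients in (1.3) are absolutely summable. In view of [10] the question is a finite dimensional one, and **from now on $B$ is smooth and strictly convex, of finite dimension $n\ge2$**. We prove the following.

(a) If all trajectories have finite length, then $\delta_B$ is of power type 2. If all dual trajectories have finite length, then $\delta_{B^*}$ is of power type 2 (Theorem 5.4).

(b) Both converses hold if $n=2$ (Theorem 4.1), and also if $B$ is a subspace of $L^p$, $1<p<\infty$ (Theorem 4.7). In particular, in $\ell^p_n$ all trajectories have finite length exactly when $p\le2$, and all dual trajectories exactly when $p\ge2$.

(c) For every $n\ge3$ there is a space with $\delta_B$ of power type 2 which has a trajectory of infinite length (Theorem 5.7).

The positive results allow arbitrary $f$, $\Omega$ and $\lambda_k>0$. The examples are unconstrained, with $f$ Lipschitz and $\lambda_k$ constant.

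## 2. PREVIOUS RESULTS IN A EUCLIDEAN SPACE

A sequence in a metric space is *self-contracted* if $d(x^k,x^j)\le d(x^i,x^j)$ whenever $i\le k\le j$. The following result of Daniilidis, David, Durand-Cartagena and Lemenant builds on an idea of Manselli and Pucci [12].

**Theorem 2.1.** [7] *The length of a self-contracted sequence in the Euclidean space $\mathbb R^n$ is at most $C_n$ times its diameter, where $C_n$ depends only on $n$. Euclidean proximal sequences of convex functionals are self-contracted.*

Böhm and Daniilidis [3] treated other Euclidean algorithms in the same way. Finiteness of the length of bounded self-contracted curves was extended to Riemannian manifolds in [8], to all finite dimensional normed spaces by Stepanov and Teplitskaya [15], and to a large class of metric spaces by Zolotov [17].

These results do not apply to (1.2). Its iterates are self-contracted with respect to $W$, and in general $\sqrt W$ is not a metric. Indeed, Section 5 shows that the analogue of [15] is false. We will nevertheless adapt a combinatorial lemma of [17] in Section 4.2.

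For Bregman methods, finite length was obtained in [5] when the objective has the Kurdyka–Łojasiewicz property and the kernel is strongly convex with locally Lipschitz gradient. We assume neither that property of $f$ nor Lipschitz continuity of $J$. Bolte and Pauwels [4] constructed a nonconvergent mirror descent sequence, which accumulates on the boundary of the domain of the kernel. Our kernel $\frac12\|\cdot\|^2$ is continuously differentiable on the whole space, and our examples converge.

## 3. THE BANACH SPACE SETTING

The mapping $J$ is a homogeneous, strictly monotone homeomorphism, and $J^{-1}$ is the duality mapping of $B^*$. Put

$$w(x,z)=\langle Jx-Jz,x-z\rangle=\tfrac12\big(W(x,z)+W(z,x)\big).$$

We have $(\|x\|-\|z\|)^2\le W(x,z)\le(\|x\|+\|z\|)^2$ and

$$W(x,z)=W(x,x')+W(x',z)+2\langle Jx'-Jx,z-x'\rangle.\tag{3.1}$$

For unit vectors $e,u$ and $r,\rho\ge0$, the following relations are immediate:

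$$W(re,\rho u)=(r-\rho)^2+r\rho\,W(e,u),\qquad w(re,\rho u)=(r-\rho)^2+r\rho\,w(e,u),\tag{3.2}$$

$$\tfrac12\max\{r,\rho\}\|e-u\|\le\|re-\rho u\|\le|r-\rho|+\sqrt{r\rho}\,\|e-u\|,\tag{3.3}$$

$$W(e,u)=4-2\langle Je,e+u\rangle\ge4\delta_B(\|e-u\|).\tag{3.4}$$

The first lemma is essentially known (see [1], [16]).

**Lemma 3.1.** *For $s\ge1$ the following are equivalent:*

(i) *$\delta_B$ is of power type $2s$,*

(ii) *$W(x,z)\ge c\|x-z\|^{2s}$ on the unit ball, for some $c>0$,*

(iii) *$w(x,z)\ge c\|x-z\|^{2s}$ on the unit sphere, for some $c>0$.*

*The same holds with $\delta_{B^*}$ and $\|Jx-Jz\|$ in place of $\delta_B$ and $\|x-z\|$.*

*Proof.* By (3.2)–(3.4), (i) implies (ii), and (ii) clearly implies (iii). By (3.2) and (3.3), the inequality in (iii) extends to the unit ball with another constant. For unit vectors $m\pm h$ we then get

$$2(1-\|m\|)\ge1-\|m\|^2=\int_0^1\frac{w(m+th,m-th)}{2t}\,dt\ge c'\|h\|^{2s},$$

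which is (i). For the last assertion, apply the result to $B^*$, whose Lyapunov functional takes the value $W(x,z)$ at $(Jz,Jx)$. ∎

We call a sequence *$W$-self-contracted* if $W(x^k,x^j)\le W(x^i,x^j)$ for $i\le k\le j$. This property passes to subsequences.

**Lemma 3.2.** *Let $\{x^k\}$ be a trajectory and $k\ge1$. If $z=x^*$, or $z=x^j$ with $j\ge k$, then*

$$\langle Jx^k-Jx^{k-1},z-x^k\rangle\ge0,\tag{3.5}$$

$$W(x^k,z)+W(x^{k-1},x^k)\le W(x^{k-1},z).\tag{3.6}$$

*In particular, $\{x^k\}$ is $W$-self-contracted and $\|x^k\|\le C_0:=\|x^0\|+2\|x^*\|$.*

*Proof.* The optimality condition for (1.2) gives

$$f(x^k)-f(z)\le\lambda_{k-1}\langle Jx^k-Jx^{k-1},z-x^k\rangle\qquad(z\in\Omega).$$

Since $f(x^k)$ is nonincreasing, (3.5) follows, and (3.1) yields (3.6). The bound on the norms comes from $W(x^k,x^*)\le W(x^0,x^*)$. ∎

**Lemma 3.3.** *Let $z_1,\dots,z_m\in B$ satisfy $W(z_i,z_j)\le b$ for all $i,j$, and $W(z_i,z_j)\ge a>0$ for $i<j$. Then $m\le(1+2b/a)^{n+2}$.*

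*Proof.* By the definition of $W$, the rows of the matrix $(W(z_i,z_j))$ lie in a subspace of $\mathbb R^m$ of dimension at most $n+2$. In the maximum norm, they have norm at most $b$ and mutual distances at least $a$. A comparison of volumes gives the bound. ∎

**Lemma 3.4.** *Let $0<\delta\le\frac12$. A finite $W$-self-contracted sequence with $\|x^k\|\le R$ can be divided into blocks of consecutive terms, with first terms $z_0,z_1,\dots$, so that $\|x^k-z_i\|\le\delta\|z_i\|$ in the $i$-th block and $\sum_i\|z_i\|\le CR$. The constant $C$ depends only on $n$, $\delta$ and a positive lower bound for $\delta_B(\delta/4)$.*

*Proof.* Start a new block at the first term which violates the required inequality. Then $\|z_j-z_{j-1}\|>\delta\|z_{j-1}\|$, and hence $\|z_j-z_{j-1}\|\ge\frac\delta2\|z_j\|$. By (3.2), (3.4) and self-contractedness,

$$W(z_i,z_j)\ge W(z_{j-1},z_j)\ge\min\{\delta^2/16,\,2\delta_B(\delta/4)\}\|z_j\|^2\qquad(i<j).$$

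By Lemma 3.3, the number of $z_j$ with norm in $(2^{-l-1}R,2^{-l}R]$ is bounded independently of $l$. It remains to sum over $l$. ∎

## 4. TRAJECTORIES OF FINITE LENGTH

### 4.1. Two-dimensional spaces: length estimate

In the plane, the smaller of the primal and the dual step is always summable.

**Theorem 4.1.** *If $\dim B=2$, there is a constant $C$, depending only on $B$, such that every trajectory satisfies*

$$\sum_{k\ge1}\min\big\{\|x^k-x^{k-1}\|,\ \|Jx^k-Jx^{k-1}\|\big\}\le C\,C_0.\tag{4.1}$$

*Proof.* Choose $\delta\in(0,\frac12]$ such that $\|e\|=1$ and $\|x-e\|\le\delta$ imply

$$\|u-e\|\le\tfrac1{20},\qquad\|Ju-Je\|\le\tfrac1{20},\qquad\text{where }u=x/\|x\|.\tag{4.2}$$

Apply Lemma 3.4 to a finite initial part of the trajectory. The steps between blocks contribute at most $3\sum\|z_i\|$. By homogeneity, it is therefore enough to bound the sum for a sequence $x^0,\dots,x^N$ which satisfies (3.5) for $z=x^j$, $j\ge k$, and lies within distance $\delta$ of a unit vector $e$. Below, "bounded" means bounded by a constant depending only on $B$.

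We may assume that consecutive terms are distinct. Put $\rho_k=\|x^k\|\in[\frac12,\frac32]$, $e_k=x^k/\rho_k$ and $\eta_k=Jx^k-Jx^{k-1}$. The vectors $e_k$ lie on the open half circle $\Gamma=\{u:\|u\|=1,\ \langle Je,u\rangle>0\}$. Orient $\Gamma$, and let $\alpha(u)$ be the length of the part of $\Gamma$ preceding $u$ plus the length of the image of that part under $J$. The function $\alpha$ is bounded and increasing, and

$$\|u-u'\|+\|Ju-Ju'\|\le|\alpha(u)-\alpha(u')|.$$

The proof has four steps. The first three show that $\rho_k$ has bounded variation.

1\) Let $\{r_lu_l\}$, with $\|u_l\|=1$, be a subsequence along which $\alpha$ is monotone. We claim that $\sum_l\sqrt{W(r_{l-1}u_{l-1},r_lu_l)}$ is bounded.

Choose the sign so that $\alpha_l=\pm\alpha(u_l)$ is nondecreasing. Suppose that $r_l-r_{l-1}>3(\alpha_l-\alpha_{l-1})$, and let $j\ge l$. Self-contractedness and (3.2) give

$$(r_l-r_{l-1})(r_l+r_{l-1}-2r_j)\le r_{l-1}r_j\big[W(u_{l-1},u_j)-W(u_l,u_j)\big].$$

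The bracket equals

$$2\langle Ju_l-Ju_{l-1},u_j\rangle\le2\langle Ju_l-Ju_{l-1},u_j-u_{l-1}\rangle\le2(\alpha_l-\alpha_{l-1})(\alpha_j-\alpha_{l-1}).$$

Since $r_{l-1}r_j\le3$, we get $r_l+r_{l-1}-2r_j\le2(\alpha_j-\alpha_{l-1})$, that is,

$$r_j+\alpha_j\ge r_{l-1}+\alpha_{l-1}+\tfrac12(r_l-r_{l-1}).$$

So the bounded nondecreasing sequence $\min_{j\ge l}(r_j+\alpha_j)$ grows at such an $l$ by at least $\frac12(r_l-r_{l-1})$. At every other $l$ we have $r_l-r_{l-1}\le3(\alpha_l-\alpha_{l-1})$. Hence the positive variation of $r_l$ is bounded, and so is its total variation. The claim follows from (3.2), because $W(u_{l-1},u_l)\le2w(u_{l-1},u_l)\le(\alpha_l-\alpha_{l-1})^2$.

2\) Call $k$ *extreme of the first kind* if $\alpha(e_j)\ge\alpha(e_k)$ for all $j\ge k$. Call it *extreme of the second kind* if this fails and $\alpha(e_j)\le\alpha(e_k)$ for all $j\ge k$. Step 1 applies to the indices of each kind.

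Let $k<k'$ be consecutive extreme indices. Unless $k'$ is the first of its kind, its predecessor $i$ of that kind satisfies $i\le k$, and so

$$|\rho_{k'}-\rho_k|\le\sqrt{W(x^k,x^{k'})}\le\sqrt{W(x^i,x^{k'})}.$$

Thus $\rho_k$ has bounded variation along the set $S$ formed by $0$ and the extreme indices. Note that $N\in S$.

3\) Put $c_k=\langle\eta_k,x^k\rangle$ and $W_k=W(x^{k-1},x^k)$. By (3.1) with $z=0$, and by (3.6),

$$\rho_k^2-\rho_{k-1}^2=2c_k-W_k,\qquad\sum_kW_k\le W(x^0,x^N)\le9.$$

We claim that $k$ is extreme whenever $c_kc_{k+1}\le0$. If $c_k=0$, take $\nu=\eta_k$. Otherwise take $\nu=|c_{k+1}|\eta_k+|c_k|\eta_{k+1}$, for which

$$\langle\nu,x^k\rangle=|c_k|\langle\eta_{k+1},x^k-x^{k+1}\rangle<0.$$

In both cases $\nu\ne0$ and, by (3.5), $\langle\nu,e_k\rangle\le0\le\langle\nu,e_j\rangle$ for all $j>k$. A nonzero linear functional has at most one zero on $\Gamma$, and changes sign there. This proves the claim.

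Consequently, if $k<k'$ are consecutive in $S$, then $c_{k+1},\dots,c_{k'}$ have the same sign, and

$$\sum_{k<i\le k'}|\rho_i-\rho_{i-1}|\le\sum_{k<i\le k'}|\rho_i^2-\rho_{i-1}^2|\le3|\rho_{k'}-\rho_k|+2\sum_{k<i\le k'}W_i.$$

By Step 2, the numbers $V_k=\sum_{1\le i\le k}|\rho_i-\rho_{i-1}|$ are bounded.

4\) Take a unit vector $t$ with $\langle Je,t\rangle=0$ and write $x=a(x)e+b(x)t$. Then $a=Je$, $|b(x)|\le2\|x\|$, and $\|\eta\|\le|\langle\eta,e\rangle|+2|\langle\eta,t\rangle|$ for $\eta\in B^*$. The inequalities

$$\langle Je_k,x^j-x^k\rangle\le\rho_j-\rho_k\le\langle Je_j,x^j-x^k\rangle,$$

their analogues in $B^*$, and (4.2) give

$$\begin{aligned}|a(x^j-x^k)|&\le|\rho_j-\rho_k|+\tfrac1{20}\|x^j-x^k\|,\\ |\langle Jx^j-Jx^k,e\rangle|&\le|\rho_j-\rho_k|+\tfrac1{20}\|Jx^j-Jx^k\|.\end{aligned}\tag{4.3}$$

By Step 3, we only need to consider the indices $k$ for which $|\rho_k-\rho_{k-1}|<\frac1{20}\min\{\|h\|,\|\eta_k\|\}$, where $h=x^k-x^{k-1}$. For these, (4.3) yields

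$$|a(h)|\le\tfrac1{10}\|h\|,\qquad|b(h)|\ge\tfrac9{10}\|h\|,\qquad|\langle\eta_k,e\rangle|\le\tfrac14|\langle\eta_k,t\rangle|.$$

As $\langle\eta_k,h\rangle>0$, the numbers $b(h)$ and $\langle\eta_k,t\rangle$ have the same sign $\epsilon\in\{1,-1\}$. For $j\ge k$, (3.5) and (4.3) imply

$$\epsilon\, b(x^j-x^k)\ge-\tfrac14|a(x^j-x^k)|\ge-\tfrac12|\rho_j-\rho_k|-\tfrac12|b(x^j-x^k)|.$$

Hence $\epsilon\,b(x^j-x^k)\ge-(V_j-V_k)$. It follows that the bounded nondecreasing sequence $\min_{j\ge k}(\epsilon\,b(x^j)+V_j)$ grows at this index by at least $\frac9{10}\|h\|$. Summing over $k$, separately for the two values of $\epsilon$, completes the proof. ∎

### 4.2. Subspaces of $L^p$: length estimate

Let now $B$ be an $n$-dimensional subspace of $L^p$, where $1<p<\infty$, and put $q=p/(p-1)$. The constants implicit in $\lesssim$ and $\asymp$ depend only on $n$ and $p$. We represent $Jx$ by the function $\|x\|^{2-p}|x|^{p-1}\operatorname{sgn}x\in L^q$. On the annulus $A=\{x\in B:\frac12\le\|x\|\le\frac32\}$ we use the metric given by the Mazur map,

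$$d(x,z)=\big\||x|^{p/2}\operatorname{sgn}x-|z|^{p/2}\operatorname{sgn}z\big\|_{L^2}.$$

**Lemma 4.2.** *For $x,\ x+h\in A$ we have*

$$W(x,x+h)\asymp d(x,x+h)^2\asymp\int(|x|+|h|)^{p-2}h^2,\tag{4.4}$$

$$|J(x+h)-Jx|\lesssim(|x|+|h|)^{p-2}|h|+d(x,x+h)|x|^{p-1}\quad\text{pointwise}.\tag{4.5}$$

*Proof.* We use two elementary scalar estimates. For $\gamma>0$, the increment of $|t|^\gamma\operatorname{sgn}t$ between $t$ and $t+\tau$ is comparable in absolute value to $(|t|+|\tau|)^{\gamma-1}|\tau|$. The first order Taylor remainder of $|t|^p/p$ is comparable to $(|t|+|\tau|)^{p-2}\tau^2$.

Write $x=re$ and $x+h=\rho u$ with unit vectors $e,u$. The integral of that remainder equals

$$\Big(\frac{\rho^p}p+\frac{r^p}q-r^{p-1}\rho\Big)+\frac12r^{p-1}\rho\,W(e,u)\asymp(r-\rho)^2+W(e,u).$$

Together with (3.2), this proves (4.4). Inequality (4.5) follows from the scalar estimate with $\gamma=p-1$ and from $|r-\rho|\le\sqrt{W(x,x+h)}$. ∎

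A *path* is a finite $W$-self-contracted sequence $x^0,\dots,x^N$ of distinct points of $A$. Equal terms of a $W$-self-contracted sequence form a run, so requiring distinct points is no restriction. We write $d(i,j)=d(x^i,x^j)$, and denote by $L[i,j]$ the $d$-length of the path between two indices, by $L$ its total $d$-length and by $D$ its $d$-diameter. By (4.4) and the triangle inequality, there is $K=K(p)$ such that

$$d(j,k)\le d(j,l)+d(k,l)\le K\,d(i,l)\qquad(i\le j\le k\le l).\tag{4.6}$$

The function $F_a(k)=\sqrt{W(x^k,x^a)}\asymp d(k,a)$ is nonincreasing for $k\le a$. We call indices $a_1>a_2>\dots>a_m$ a *$\theta$-chain* if

$$F_{a_i}(a_l)-F_{a_i}(a_j)\le\theta\,d(a_j,a_l)\qquad\text{whenever }i<j<l.$$

The next lemma adapts Lemma 11 of Zolotov [17], in which $F_a$ is the distance itself.

**Lemma 4.3.** *Let $\theta>0$ and $m\ge3$. If a path has no $\theta$-chain with $m$ elements, then $L\le C(p,m,\theta)D$.*

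*Proof.* We prove the following by downward induction on $j\le m-1$. If $(a_1,\dots,a_j)$ is a chain, $b\le a_j$, and $(a_1,\dots,a_j,k)$ is a chain for every $k\in[b,a_j)$, then $L[b,a_j]\le C_j\,d(b,a_j)$. The lemma is the case $j=1$, $a_1=N$, $b=0$.

For $j=m-1$ necessarily $b=a_j$, and there is nothing to prove. Let $j<m-1$ and $b<a_j$. Put $c_0=a_j-1$, and let $c_{l+1}$ be the largest $k\in[b,c_l)$ for which $(a_1,\dots,a_j,c_l,k)$ is not a chain, as long as such a $k$ exists. The induction hypothesis and (4.6) give

$$L[c_{l+1},c_l]\le K(C_{j+1}+1)\,d(c_{l+1},c_l).$$

They also bound the total length of the two remaining end pieces by $K(C_{j+1}+1)d(b,a_j)$.

Both $(a_1,\dots,a_j,c_l)$ and $(a_1,\dots,a_j,c_{l+1})$ are chains. Hence the violated inequality must be $\theta\,d(c_{l+1},c_l)<F_{a_i}(c_{l+1})-F_{a_i}(c_l)$ for some $i\le j$. By the monotonicity of the $F_{a_i}$, and because $(a_1,\dots,a_j,b)$ is a chain,

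$$\theta\sum_ld(c_{l+1},c_l)\le\sum_{i\le j}\big(F_{a_i}(b)-F_{a_i}(a_j)\big)\le(j-1)\theta\,d(b,a_j)+F_{a_j}(b).$$

Since $F_{a_j}(b)\asymp d(b,a_j)$, the induction is complete. ∎

For $p>2$ put $Q_x(h)=\int|x|^{p-2}h^2$. Then (4.4) becomes

$$d(x,x+h)^2\asymp Q_x(h)+\|h\|^p.\tag{4.7}$$

Given $\kappa>0$, a pair of distinct points $x,z\in A$ will be called *steep* if $\|x-z\|^p\ge\kappa\,d(x,z)^2$.

**Lemma 4.4.** *If $p\le2$, every path satisfies $L\lesssim D$. If $p>2$, there is $\kappa=\kappa(n,p)>0$ such that every path without steep pairs satisfies $L\lesssim D$.*

*Proof.* By Lemma 4.3, it suffices to exclude $\theta$-chains $a_1>\dots>a_{2n+2}$ for a small $\theta=\theta(n,p)$. Given such a chain, put, for $1\le i\le n+1$,

$$z_i=x^{a_{2i-1}},\quad z_i'=x^{a_{2i}},\quad h_i=z_i-z_i',\quad\xi_i=Jz_i-Jz_i',\quad r_i=d(z_i,z_i').$$

For $l>2i$, the chain condition and (4.6) give $d(a_l,a_{2i-1})\lesssim r_i+\theta\,d(a_l,a_{2i-1})$. So, for small $\theta$, the points $z_j,z_j'$ with $j\ge i$ have mutual distances $\lesssim r_i$. For $i<j$ we have

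$$2\langle\xi_j,h_i\rangle=\big[W(z_j',z_i)-W(z_j,z_i)\big]-\big[W(z_j',z_i')-W(z_j,z_i')\big].$$

Writing each bracket as a difference of squares and using the chain condition, we obtain the second of the relations

$$\langle\xi_i,h_i\rangle\asymp r_i^2,\qquad|\langle\xi_j,h_i\rangle|\lesssim\theta\,r_ir_j\quad(i<j).\tag{4.8}$$

The first one follows from (4.4).

*Case $p\le2$.* Let $x,\ x+h,\ x+v\in A$, and put $r=d(x,x+h)$, $r'=d(x,x+v)$. Then

$$\int(|x|+|h|)^{p-2}|h||v|\lesssim rr'+r'^2,\qquad\int|x|^{p-1}|v|\lesssim r'.$$

For the first estimate, on the set $\{|v|\le|h|\}$ use $(|x|+|h|)^{p/2-1}\le(|x|+|v|)^{p/2-1}$ and the Cauchy–Schwarz inequality. On its complement, use that $\tau\mapsto(|x|+\tau)^{p-2}\tau$ is increasing. For the second estimate, replace $|x|$ by $|x|+|v|$ and use Cauchy–Schwarz again.

By (4.5), it follows that $|\langle J(x+h)-Jx,v\rangle|\lesssim(r+r')r'$. Taking $x=z_j'$, $v=h_j$ and $x+h\in\{z_i,z_i'\}$, we get $|\langle\xi_i,h_j\rangle|\lesssim r_ir_j$ for $i<j$.

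Thus the matrix with entries $\langle\xi_j,h_i\rangle/(r_ir_j)$ is bounded, its diagonal entries are $\asymp1$, and its entries above the diagonal are $O(\theta)$. For small $\theta$ its determinant is nonzero. This is impossible, because $h_1,\dots,h_{n+1}\in B$ are linearly dependent.

*Case $p>2$.* Put $x=z_{n+1}'$. If $x+h\in\{z_j,z_j'\}$, then $Q_x(h)\lesssim r_j^2$ by (4.7), and $\|h\|^p\lesssim\kappa r_j^2$ because no pair is steep. In particular, $Q_x(h_j)\lesssim r_j^2$. By (4.5),

$$|J(x+h)-Jx|\lesssim\big(|x|^{p-2}|h|+r_j|x|^{p-1}\big)+|h|^{p-1}.$$

Splitting accordingly, and using Cauchy–Schwarz for the first part, we can write $\xi_j=\xi_j'+\xi_j''$ with

$$|\langle\xi_j',v\rangle|\lesssim r_jQ_x(v)^{1/2}\quad(v\in B),\qquad\|\xi_j''\|_{L^q}\lesssim(\kappa r_j^2)^{1/q}.$$

For $i\le j$ we have $r_j\lesssim r_i$. Since $q<2$, this gives

$$|\langle\xi_j'',h_i\rangle|\lesssim\kappa\,r_j^{2/q}r_i^{2/p}\lesssim\kappa\,r_ir_j.$$

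By (4.8), for small $\kappa$ the matrix with entries $\langle\xi_j',h_i\rangle/(r_ir_j)$ is bounded, has diagonal entries $\asymp1$, and has entries $O(\theta+\kappa)$ above the diagonal. For small $\theta$ and $\kappa$ we reach the same contradiction. ∎

It remains to deal with steep pairs. Let $p>2$, fix $\kappa$ as in Lemma 4.4, and let $\varepsilon>0$. A *tree of height* $0$ is a point of $A$. A *tree of height* $m+1$ is the union of a steep pair $\{x,x'\}$ and two trees of height $m$, contained in the closed $d$-balls of radius $\varepsilon\,d(x,x')$ about $x$ and $x'$ respectively.

**Lemma 4.5.** *There is $\varepsilon=\varepsilon(n,p)>0$ for which every tree has height at most $9^n$.*

*Proof.* We use the inequalities $Q_{x+z}\lesssim Q_x+Q_z$ and $Q_z(v)\le\|z\|^{p-2}\|v\|^2$. Let $\{x,x'\}$ be steep, $h_0=x'-x$ and $v_0=h_0/\|h_0\|$.

Suppose that the ball about $x$ contains a steep pair $\{z,z+h\}$, with direction $v=h/\|h\|$. By (4.7) and steepness,

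$$\|z-x\|^p+\|h\|^p\lesssim\varepsilon^2\|h_0\|^p,\qquad Q_z(v)\lesssim\|h\|^{p-2}.$$

Hence $Q_x(v)\lesssim\varepsilon^{2-4/p}\|h_0\|^{p-2}$. The same bound holds for $Q_{x'}(v')$ if $v'$ is the direction of a steep pair in the ball about $x'$.

Assume that both $v$ and $v'$ lie within $\frac14$ of $v_0$, and put $g=\min\{|v|,|v'|\}$. Since $|v_0|\le g+|v-v_0|+|v'-v_0|$ and $Q_{v_0}(v_0)=1$, we have $Q_{v_0}(g)^{1/2}\ge\frac12$. Therefore

$$\tfrac14\|h_0\|^{p-2}\le Q_{h_0}(g)\lesssim Q_x(v)+Q_{x'}(v')\lesssim\varepsilon^{2-4/p}\|h_0\|^{p-2},$$

which is false for small $\varepsilon$.

So one of the two balls contains no steep pair with direction within $\frac14$ of $v_0$. Descending each time into that ball, we extract from a tree of height $m$ a family of $m$ unit vectors of $B$ with mutual distances greater than $\frac14$. A comparison of volumes gives $m\le9^n$. ∎

**Lemma 4.6.** *For every $p\in(1,\infty)$, every path satisfies $L\lesssim D$.*

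*Proof.* We may assume $p>2$. We show by induction on $m\le9^n+1$ that $L\lesssim D$ for paths containing no tree of height $m$. By Lemma 4.5 this is enough. The case $m=1$ is Lemma 4.4.

Consider a path which contains a tree of height $m$ but none of height $m+1$. Let $R_k>0$ be the least radius of a closed ball about $x^k$ which contains a tree of height $m$ made of points of the path. Clearly $|R_i-R_j|\le d(i,j)$.

1\) Put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $d(k_i,k)\ge R_{k_i}$. The points with $k_i\le k<k_{i+1}$ contain no tree of height $m$, and neither does the final piece of the path. By the induction hypothesis and (4.6),

$$L\lesssim D+\sum_id(k_i,k_{i+1}).$$

So we may pass to the subsequence $\{k_i\}$, keeping the numbers $R_k$. By (4.6), any two of its indices satisfy

$$d(i,j)\gtrsim\max\{R_i,R_j\}.\tag{4.9}$$

2\) Run through these indices in order of increasing $R_k$, and mark $k$ if $R_k\le\varepsilon\,d(k,j)$ for every $j$ already marked. Two marked points cannot form a steep pair, since that would produce a tree of height $m+1$. By Lemma 4.4, the marked subsequence has length $\lesssim D$.

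The marked indices cut our sequence into segments, which we take to include their endpoints. By (4.6), the diameters of the segments have sum $\lesssim D$. It remains to show that a segment of diameter $G$ has length $\lesssim G$.

3\) For an unmarked $k$ there is a marked $j$ with $d(k,j)<R_k/\varepsilon$. Let $\pi(k)$ be the marked endpoint of the segment of $k$ which lies on the same side of $k$ as $j$. By (4.6), $d(k,\pi(k))\lesssim R_k$. For marked $k$ put $\pi(k)=k$.

By (4.9), (4.4) and Lemma 3.3, for each $l$ the segment contains a bounded number of indices with $2^{-l-1}G<d(k,\pi(k))\le2^{-l}G$. Hence $\sum_kd(k,\pi(k))\lesssim G$.

Consider the step which arrives at $k$. If $\pi(k)$ is the left endpoint, this step is at most $K\,d(k,\pi(k))$. If $\pi(k)$ is the right endpoint, it is at most $K\,d(i,\pi(i))$, where $i$ is the preceding index of the segment with $\pi(i)=\pi(k)$, or at most $G$ if there is no such $i$. Adding these bounds completes the induction. ∎

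**Theorem 4.7.** *Let $B$ be an $n$-dimensional subspace of $L^p$, $1<p<\infty$. For every trajectory and all indices $k_0<k_1<\dots$,*

$$\sum_i\sqrt{W(x^{k_i},x^{k_{i+1}})}\le C(n,p)\sqrt{W(x^0,x^*)}.\tag{4.10}$$

*Proof.* We may consider finitely many indices. Put $\Delta=\sqrt{W(x^0,x^*)}$. By Lemma 3.2,

$$\big|\|x^k\|-\|x^*\|\big|\le\sqrt{W(x^k,x^*)}\le\Delta.$$

If $\|x^*\|>2\Delta$, rescale so that $\|x^*\|=1$. After deleting repetitions, the subsequence is a path with $D\lesssim\Delta$, and Lemma 4.6 and (4.4) give (4.10).

Otherwise $\|x^k\|\le3\Delta$ for all $k$. Apply Lemma 3.4 with $\delta=\frac12$ to the subsequence. By Lemma 4.6 and homogeneity, the $i$-th block contributes $\lesssim\|z_i\|$, and the step which follows it contributes at most $\frac32\|z_i\|+\|z_{i+1}\|$. Finally $\sum\|z_i\|\lesssim\Delta$, because $\delta_B\ge\delta_{L^p}$. ∎

**Remark 4.8.** *The Lyapunov functional of a subspace is the restriction of that of the whole space. Hence (4.10) also holds in the infinite dimensional spaces $\ell^p$, $L^p$ and $W^p_m$, the last with the norm $(\sum_{|t|\le m}\|D^tx\|_{L^p}^p)^{1/p}$, provided that $\Omega$ lies in an $n$-dimensional subspace.*

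## 5. TRAJECTORIES OF INFINITE LENGTH

### 5.1. Dual polygons: construction of the functional

A *polygon* is a finite or infinite sequence of vertices $v_0,v_1,\dots\in B$ with $\eta_k:=Jv_k-Jv_{k-1}\ne0$. Its $k$-th *side* is the arc

$$\gamma_k(t)=J^{-1}(Jv_{k-1}+t\eta_k),\qquad0\le t\le1.$$

The polygon is *admissible* if for each $k$ there is $c_k>0$ such that, for all $t\in[0,1]$,

$$\langle\eta_k,\gamma_{k+1}(t)-v_k\rangle\ge c_kt,\qquad\langle\eta_k,\gamma_j(t)-v_k\rangle\ge c_k\quad(j\ge k+2).\tag{5.1}$$

The next lemma is in the spirit of [9], where Euclidean self-contracted curves are realized as gradient orbits.

**Lemma 5.1.** *Let $\{v_k\}$ be an infinite admissible polygon with $v_k\to0$, and let $\lambda>0$. There is a Lipschitz convex $f:B\to\mathbb R$, minimized at $0$, whose trajectory with $\Omega=B$, $\lambda_k\equiv\lambda$ and $x^0=v_0$ converges to $0$ and has $\{v_k\}$ as a subsequence.*

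*Proof.* After multiplying $f$ by a constant, we may take $\lambda=1$. We will choose successively numbers $\mu_k=1/N_k$, with $N_k\in\mathbb N$ and $\mu_{k+1}\le\mu_k/2$. Put $g_k=\langle\eta_k,v_k-v_{k-1}\rangle>0$, $\phi_k=\sum_{i>k}\mu_ig_i$ and

$$f_k(x)=\phi_k-\mu_k\langle\eta_k,x-v_k\rangle=\phi_{k-1}-\mu_k\langle\eta_k,x-v_{k-1}\rangle.$$

Let $M$ bound $|\langle\eta_i,z-z'\rangle|$ for all $i$ and all points $z,z'$ of the sides. Then $\phi_k\le2M\mu_{k+1}$, and $f_k\le2M\mu_k$ on all sides. On the $k$-th side, $f_k\ge\phi_k>0$ by the monotonicity of $J$.

We claim that if each $\mu_k$ is small enough in terms of its predecessors, then $f_k\ge f_j$ on $P_k=\{\gamma_k(i/N_k):1\le i\le N_k\}$ for all $j$ and $k$.

If $j\le k-2$, then (5.1) gives $f_j\le2M\mu_{j+1}-\mu_jc_j$ on $P_k$, which is negative for small $\mu_{j+1}$.

If $j=k-1$, then

$$(f_k-f_{k-1})(\gamma_k(t))\ge\mu_{k-1}c_{k-1}t-\mu_k\langle\eta_k,\gamma_k(t)-v_{k-1}\rangle.$$

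Choose $t_k>0$ so that the last pairing is at most $\mu_{k-1}c_{k-1}$ for $t\le t_k$. The right hand side is then nonnegative for $\mu_k\le t\le t_k$. It is also nonnegative for $t>t_k$ if $M\mu_k\le\mu_{k-1}c_{k-1}t_k$.

Let finally $j>k$. At the points $z$ of the finite set $P_k\setminus\{v_k\}$ we have $f_k(z)\ge\mu_k\langle\eta_k,v_k-z\rangle>0$, and this exceeds $2M\mu_{k+1}\ge f_j(z)$ for small $\mu_{k+1}$. At $v_k$ we have $f_{k+1}=f_k=\phi_k$. For $j\ge k+2$ and small $\mu_{k+2}$, we have $f_j(v_k)\le2M\mu_{k+2}\le\mu_{k+1}g_{k+1}\le\phi_k$. The claim is proved.

The functional $f=\sup_kf_k$ is convex and Lipschitz, and $-\mu_k\eta_k\in\partial f(z)$ for $z\in P_k$. By (1.3), the trajectory from $v_0$ runs through $P_1,P_2,\dots$ in order. Moreover $f\ge\lim_kf_k=0$ and $f(0)=\lim_kf(v_k)=0$. ∎

We call a polygon $v_k=r_ku_k$, with $\|u_k\|=1$ and $r_k>0$, *radial* if $\tau_k:=r_{k-1}-r_k>0$ for all $k$ and

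$$r_{k-1}W(u_{k-1},u_k)\le\tau_k,\tag{5.2}$$

$$r_{k-1}\,\rho\,\langle Ju_{k-1}-Ju_k,u-u_k\rangle\le\tfrac14\tau_k(r_k-\rho)\tag{5.3}$$

for every point $\rho u$ of a later side, where $\rho\geq 0$ and $\|u\|=1$. These conditions are invariant under dilations. The $k$-th side is a *wait* if $u_k=u_{k-1}$, and a *jump* otherwise. The number $\tau_k$ is its *drop*. Both conditions are automatic for waits, and (5.3) is automatic when $u=u_k$.

**Lemma 5.2.** *A radial polygon is admissible, and $r_k\le\|\gamma_k(t)\|\le r_{k-1}-t\tau_k$.*

*Proof.* Write $a=u_{k-1}$ and $b=u_k$, so that $\eta_k=-\tau_kJb-r_{k-1}(Ja-Jb)$ and $\langle Ja-Jb,b\rangle=-\frac12W(a,b)$. The upper bound follows from the convexity of the dual norm. By (5.2), $\langle\eta_k,b\rangle<0$, and so $\|\gamma_k(t)\|\ge\langle J\gamma_k(t),b\rangle\ge r_k$.

For a point $\rho u$ of a later side, (5.2) and (5.3) give

$$\begin{aligned}\langle\eta_k,\rho u-v_k\rangle&\ge\big(\tau_k-\tfrac12r_{k-1}W(a,b)\big)(r_k-\rho)-r_{k-1}\rho\langle Ja-Jb,u-b\rangle\\&\ge\tfrac14\tau_k(r_k-\rho).\end{aligned}$$

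Thus (5.1) holds with $c_k=\tau_k\tau_{k+1}/4$. ∎

A *stage* is a finite radial polygon whose radii start at $1$ and stay in $[\frac12,1]$, and whose first and last directions coincide.

**Lemma 5.3.** *Let $\Pi_m$ be stages, and let $\Lambda_m\to\infty$ be real numbers. There is an infinite radial polygon, tending to $0$, which contains disjoint dilated copies $R_i\Pi_{m_i}$, $i\geq1$, with $R_i\Lambda_{m_i}\ge1$.*

*Proof.* Let $a_m$ be the first direction of $\Pi_m$. Passing to a subsequence, assume that $\|Ja_m-Ja_{m'}\|\le\frac1{16}$ for all $m,m'$. Start with $R_1=1$ and $\Lambda_{m_1}\ge1$. After the $i$-th copy, choose first a small $R=R_{i+1}$, and then $m_{i+1}$ with $R\Lambda_{m_{i+1}}\ge1$. Continue with the vertices $4Ra_{m_i}$ and $2Ra_{m_{i+1}}$, followed by $R\,\Pi_{m_{i+1}}$.

The side from radius $4R$ to radius $2R$ satisfies (5.2), since $W(a_{m_i},a_{m_{i+1}})\le\frac18$. It satisfies (5.3) trivially on the following wait. Beyond that wait $\rho\le R$, so the left hand side of (5.3) is at most $R^2/2$ and the right hand side is at least $R^2/2$.

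Consider now a jump of the $i$-th copy. Inequality (5.3) is affine in $\rho$, and it holds at the last vertex of the copy and at $\rho=0$. So it holds on the wait which follows the copy. If $R$ is small enough, it also holds for all $\rho\le4R$ and all $u$, simultaneously for the finitely many jumps of the copy. ∎

### 5.2. Arbitrary spaces: necessity of the power type

For $s\ge1$, the *$s$-variation* of a sequence $\{z^k\}$ is the supremum of $\sum_i\|z^{k_{i+1}}-z^{k_i}\|^s$ over all $k_0<k_1<\dots$. For $s=1$ it is the length.

**Theorem 5.4.** *Let $s\ge1$ and $\lambda>0$. If $\delta_B$ is not of power type $2s$, then there is a trajectory of infinite $s$-variation, with $f$ Lipschitz, $\Omega=B$ and $\lambda_k\equiv\lambda$. If $\delta_{B^*}$ is not of power type $2s$, then there is a dual trajectory of infinite $s$-variation with data of the same kind.*

*Proof.* Let $a\ne b$ be unit vectors with $\|Ja-Jb\|\le1$ and $\tau:=4\sqrt{w(a,b)}\le\frac18$. Starting from $a$, jump alternately to the directions $b$ and $a$, and follow each jump by a wait. Give every side the drop $\tau$, and stop after $2\lfloor1/(8\tau)\rfloor$ jumps and as many waits. We check that this is a stage.

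Condition (5.2) holds because $W\le2w\le\tau$. Every direction on a side has the form $u=z/\|z\|$, where $Jz$ is a convex combination of $Ja$ and $Jb$, and so $\|z\|\ge\frac12$. By monotonicity, $\langle Ja-Jb,z\rangle\le\langle Ja-Jb,a\rangle$. The numbers $\langle Ja-Jb,a\rangle$ and $-\langle Ja-Jb,b\rangle$ are nonnegative and have sum $w(a,b)$. Hence

$$\langle Ja-Jb,u-b\rangle\le2w(a,b)\le\tau^2/4,$$

and the same holds with $a$ and $b$ exchanged. This proves (5.3), since $r_k-\rho\ge\tau$ beyond the wait which follows a jump.

By (3.3), the endpoints of each jump are at distance at least $\frac14\|a-b\|$. So the stage satisfies

$$\Lambda^s:=\sum_k\|v_k-v_{k-1}\|^s\ge c(s)\,\frac{\|a-b\|^s}{\sqrt{w(a,b)}}.$$

If $\delta_B$ is not of power type $2s$, Lemma 3.1 provides pairs along which the last quotient tends to infinity. Along these pairs $w(a,b)\to0$, and so $\|Ja-Jb\|\to0$ by compactness. Thus the construction applies to all but finitely many of them, and Lemmas 5.3, 5.2 and 5.1 give the required trajectory.

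The dual statement is obtained from the same stages, with $\|Ja-Jb\|$ and $\|Jv_k-Jv_{k-1}\|$ in the last display. ∎

**Corollary 5.5.** *Suppose that either $\dim B=2$ and $s=1$, or $B$ is a finite dimensional subspace of $L^p$, $1<p<\infty$, and $s\ge1$. Then*

(i) *all trajectories have finite $s$-variation if and only if $\delta_B$ is of power type $2s$,*

(ii) *all dual trajectories have finite $s$-variation if and only if $\delta_{B^*}$ is of power type $2s$.*

*Proof.* Necessity is Theorem 5.4. For subspaces of $L^p$, sufficiency follows from Theorem 4.7, Lemma 3.1 and the boundedness of trajectories.

In the plane, Lemma 3.1 and homogeneity give $\|Jx-Jz\|\ge c\|x-z\|$ in case (i), and $\|x-z\|\ge c\|Jx-Jz\|$ in case (ii). Now apply Theorem 4.1. ∎

The modulus of convexity of $\ell^p_n$, $n\ge2$, has the exact order $\varepsilon^{\max\{2,p\}}$ (see [11]). This gives the following.

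**Corollary 5.6.** *Let $B=\ell^p_n$, with $n\ge2$ and $1<p<\infty$, and let $s\ge1$. All trajectories have finite $s$-variation if and only if $s\ge p/2$. All dual trajectories have finite $s$-variation if and only if $s\ge q/2$, where $q=p/(p-1)$.*

### 5.3. Dimension three: a counterexample

The idea is that a wait which follows a jump can be filled with much smaller jumps. We build a planar norm in which $m$ nested scales share the same waits, so that $\sum\sqrt W$ grows like $\sqrt m$. An additional Euclidean coordinate then converts this sum into length.

**Theorem 5.7.** *For every $n\ge3$ there is a smooth $n$-dimensional space $B$, with $\delta_B$ of power type 2, which has the following property. For every $\lambda>0$ there are a Lipschitz convex $f$, minimized at $0$, and a trajectory $x^k\to0$ with $\Omega=B$ and $\lambda_k\equiv\lambda$, such that*

$$\sum_k\min\big\{\|x^k-x^{k-1}\|,\ \|Jx^k-Jx^{k-1}\|\big\}=\infty.$$

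*Proof.* The proof has five steps.

1\) *The norm.* Let $|\cdot|$ be the Euclidean norm. Given $\psi\ge0$ with $\int_0^1\psi\le1$, let $X$ be $\mathbb R^2$ with the norm

$$\|x\|=|x|+\frac12\int_0^1|x_2-\sigma x_1|\,\psi(\sigma)\,d\sigma.$$

This norm is smooth, and $|x|\le\|x\|\le2|x|$. Let $a,b$ be unit vectors of $X$, and put $\hat a=a/|a|$, $\hat b=b/|b|$. The gradient of the integral term is monotone, so that, using also (3.3),

$$w(a,b)\ge\langle\hat a-\hat b,a-b\rangle=\tfrac12(|a|+|b|)|\hat a-\hat b|^2\ge\tfrac1{32}\|a-b\|^2.$$

Take $B=X\oplus_2\ell^2_{n-2}$. Its Lyapunov functional is the sum of those of the summands, so $\delta_B$ is of power type 2 by Lemma 3.1.

For $\sigma\in[0,1]$ put $\varphi(\sigma)=\|(1,\sigma)\|\in[1,2]$, and let $e(\sigma)=(1,\sigma)/\varphi(\sigma)$ be the unit vector of *slope* $\sigma$. Then $\varphi''=(1+\sigma^2)^{-3/2}+\psi$ and $Je(\sigma)=(\varphi-\sigma\varphi',\varphi')$. For $a=e(\sigma)$, $b=e(\sigma')$ and $\Theta=|\varphi'(\sigma)-\varphi'(\sigma')|$ we have

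$$\|a-b\|\le3|\sigma-\sigma'|,\qquad\tfrac23\Theta\le\|Ja-Jb\|\le\sqrt2\,\Theta,\qquad w(a,b)\ge\tfrac12|\sigma-\sigma'|\,\Theta.\tag{5.4}$$

The first two estimates follow from (3.3), $\|(0,1)\|\le\frac32$ and $(Je)'=\varphi''\cdot(-\sigma,1)$. The third follows from

$$1-\langle Ja,b\rangle=\big[\varphi(\sigma')-\varphi(\sigma)-\varphi'(\sigma)(\sigma'-\sigma)\big]/\varphi(\sigma').$$

2\) *The density.* For each integer $m\ge8$ and $1\le i\le m$ define

$$H_i=m^{2(m-i)},\quad l_i=l_1m^{1-i},\quad\omega_i=l_i\sqrt{H_i},\quad t_i=\frac{\omega_i}{\sqrt m},\quad T_i=36\sqrt m\,\omega_i,$$

and $T_0=\frac12$. Choose pairwise disjoint closed intervals $I_m\subset[0,1]$, whose lengths $l_1=l_1(m)$ are so small that $H_1l_1\le2^{-m}$ and $T_1\le T_0/m^2$. Note that $T_{i+1}=T_i/m^2$ for $i\ge1$.

We call $I_m$ the interval of level 1. Each interval of level $i<m$ contains two intervals of level $i+1$, namely its two closed end pieces of length $l_{i+1}$. On $I_m$, put $\psi=H_i$ at the points whose deepest level is $i$. Outside the intervals $I_m$, put $\psi=0$. Then $\int\psi\le1$, and on each interval $I$ of level $i$

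$$\varphi''\le2H_i,\qquad\int_I\varphi''\ge\tfrac12H_il_i.\tag{5.5}$$

3\) *The stages.* Fix $m$. Begin with one wait of level 0, from radius $1$ to radius $\frac12$, whose slope is an endpoint of $I_m$. For $i=1,\dots,m$ in turn, modify every wait of level $i-1$ as follows.

This wait has drop $T_{i-1}$, and its slope is an endpoint of a unique interval $I$ of level $i$. Reserve at each of its ends a *buffer* of drop $T_{i-1}/m$. After the first buffer, insert the largest even number of *periods* which fit between the buffers. A period consists of a jump of level $i$ to the other endpoint of $I$, with drop $t_i$, followed by a wait of level $i$, with drop $T_i$. Add the unused remainder to the last buffer. Buffers are never modified again. Call the final polygon $\Pi_m$.

Two periods have drop at most $4T_i\le T_{i-1}/m$, and $t_i\le T_i/m$. So the waits of level $i$ have total drop at least $\frac12(1-4/m)^i\ge2^{-9}$, and there are at least $2^{-9}/T_i$ jumps of level $i$. Give each of them the weight $\omega_i$. The total weight $\Lambda_m$ satisfies

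$$\Lambda_m\ge2^{-9}\sum_{i=1}^m\frac{\omega_i}{T_i}=\frac{2^{-9}}{36}\sqrt m\to\infty.$$

We verify that $\Pi_m$ is a stage. Consider a jump of level $i$ from $a$ to $b=e(\sigma_b)$. By (5.4) and (5.5), $\|Ja-Jb\|\le3H_il_i$ and $W(a,b)\le18\omega_i^2\le t_i$, which gives (5.2).

Along any jump the slope stays between its end values, because $J$ is an odd homeomorphism between the unit circles. Let $\rho\,e(\sigma)$ be a point of a later side, and let $\Delta$ be the radius at the end of our jump minus $\rho$. By (5.4), inequality (5.3) will follow from

$$\Delta\ge36\sqrt{mH_i}\,|\sigma-\sigma_b|.\tag{5.6}$$

If no further jump has begun by that point, then $\sigma=\sigma_b$. Otherwise, let $j$ be the least level of these further jumps. Then $\sigma$ and $\sigma_b$ lie in the same interval of level $j$, so $|\sigma-\sigma_b|\le l_j$. There are three cases.

* If $j=i$, the whole range of radii of the wait of level $i$ following our jump has been passed. Hence $\Delta\ge T_i=36\sqrt{mH_i}\,l_j$.
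* If $j>i$, the first buffer of that wait has been passed. Hence $\Delta\ge T_i/m\ge36\sqrt{mH_i}\,l_j$.
* If $j<i$, we use that each jump of level $j$ is immediately preceded by a buffer of drop at least $T_j/m$. Hence $\Delta\ge36\sqrt{mH_j}\,l_j/m\ge36\sqrt{mH_i}\,l_j$.

This proves (5.6).

4\) *An estimate along jumps.* Let $\gamma$ be a jump of level $i$ in $\Pi_m$, with dual increment $\eta$. By (5.4) and (5.5), any two of its directions satisfy $w(u,u')\ge\|Ju-Ju'\|^2/(8H_i)$. Since $H_i\ge1$, (3.2) and (3.3) give $w(z,z')\ge\|Jz-Jz'\|^2/(16H_i)$ for any two of its points. By (3.3), (5.4) and (5.5), $\|\eta\|\ge H_il_i/12$. Consequently

$$\langle\eta,\gamma(t')-\gamma(t)\rangle\ge\frac{\|\eta\|^2}{16H_i}(t'-t)\ge2\Big(\frac{\omega_i}{100}\Big)^2(t'-t)\qquad(t\le t').\tag{5.7}$$

5\) *The third coordinate.* Apply Lemma 5.3 to $\Pi_m$ and $\Lambda_m$. By Lemma 5.2 we get an infinite admissible polygon in $X$, with sides $\gamma_k$ and constants $c_k$. Put $\beta_k=R\omega_i/100$ if the $k$-th side is a jump of level $i$ in a copy $R\,\Pi_m$, and $\beta_k=0$ otherwise. Then $\beta_k\to0$, $\sum\beta_k=\infty$ and $\beta_k\beta_{k+1}=0$.

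Choose positive integers $n_j$ with $\beta_k\beta_j/n_j\le c_k$ for all $k<j$, and put

$$\zeta_k(t)=\beta_k\operatorname{dist}(t,n_k^{-1}\mathbb Z).$$

In $X\oplus_2\mathbb R\subset B$ the duality mapping is $(x,\zeta)\mapsto(Jx,\zeta)$. So the arcs $(\gamma_k(t),\zeta_k(t))$, cut at the corners of $\zeta_k$, are the sides of a polygon in $B$ which tends to $0$.

Consider a new side which ends at $(\gamma_k(t),\zeta_k(t))$. Its dual increment is a positive multiple of $(\eta_k,\pm\beta_k)$. Pair this vector with the displacement from that endpoint to a later point $(\gamma_j(t'),\zeta_j(t'))$. By (5.7) and (5.1), the result is at least

$$\begin{cases}\beta_k^2(t'-t)&\text{if }j=k,\\ \beta_k^2(1-t)+c_kt'&\text{if }j=k+1,\\ c_k-\beta_k\beta_j/(2n_j)\ge c_k/2&\text{if }j\ge k+2.\end{cases}$$

Since $t<1$ occurs only when $\beta_k>0$, the new polygon is admissible. Lemma 5.1 provides a trajectory through its vertices. The third coordinates of $x^k$ and $Jx^k$ coincide, and their total variation is at least $\sum\beta_k=\infty$. ∎

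**Remark 5.8.** *In Theorem 5.7 the kernel $\frac12\|\cdot\|^2$ is strongly convex and continuously differentiable. Hence these two assumptions do not ensure finite length for Bregman proximal methods in finite dimension. By Theorem 4.1, three is the least dimension of such an example among squared norms. We have not characterized the spaces of dimension $n\ge3$, outside the subspaces of $L^p$, in which all trajectories have finite length.*

## REFERENCES

[1] Ya. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in "Theory and Applications of Nonlinear Operators of Accretive and Monotone Type" (ed. A. Kartsatos), Marcel Dekker, New York, 1996, 15–50.

[2] Y. I. Alber, R. S. Burachik and A. N. Iusem, *A proximal point method for nonsmooth convex optimization problems in Banach spaces*, Abstr. Appl. Anal. **2** (1997), 97–120.

[3] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

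[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.

[5] J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd, *First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems*, SIAM J. Optim. **28** (2018), 2131–2151.

[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. **3** (1993), 538–543.

[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25** (2015), 1211–1239.

[8] A. Daniilidis, R. Deville, E. Durand-Cartagena and L. Rifford, *Self-contracted curves in Riemannian manifolds*, J. Math. Anal. Appl. **457** (2018), 1333–1352.

[9] E. Durand-Cartagena and A. Lemenant, *Self-contracted curves are gradient flows of convex functions*, Proc. Amer. Math. Soc. **147** (2019), 2517–2531.

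[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[11] O. Hanner, *On the uniform convexity of $L^p$ and $l^p$*, Ark. Mat. **3** (1956), 239–244.

[12] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211–227.

[13] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–159.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[15] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc. **96** (2017), 455–481.

[16] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

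[17] V. Zolotov, *Sets with small angles in self-contracted curves*, arXiv:1804.00234.
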